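# Outrunning Every 2-Coordinate Descent Rule on Quadratics with an Equality Constraint and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider 2-coordinate methods, such as sequential minimal optimization (SMO), for a strictly convex quadratic in $n$ variables with one equality constraint and bounds. For every Hessian, we show that the best possible choice of pairs needs $\Theta(\kappa)$ descent steps, in the worst case, to cut the error by a constant factor. Here $\kappa\ge n/4$ is a condition number in an earthmover norm. It never exceeds the 1-norm condition number and can be arbitrarily smaller. We then give a 2-coordinate method that needs only $\tilde O(\sqrt{n\kappa}\log(1/\epsilon))$ iterations, set-up included, each nearly as cheap as an SMO iteration. Without bounds, each iteration needs only $O(1)$ partial derivatives. The main step is to learn a nearly optimal sparse graph Laplacian that dominates the inverse Hessian.

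## 1. Introduction

A 2-coordinate method moves mass between two variables at a time. Each iteration picks a pair $(i,j)$ and a step $\delta$, and sets

$$x^{k+1}=x^k+\delta(e_i-e_j).$$

These updates preserve the sum of the variables, so they suit the problem

$$\min_x\ f(x)=\tfrac12x^TAx-b^Tx,\quad\text{subject to }\sum_{i=1}^nx_i=c,\quad l\le x\le u.\tag{1}$$

We assume that $f$ is strictly convex on the hyperplane, and we allow infinite bounds. After a change of signs, (1) includes the dual of a support vector machine (SVM) with a positive definite kernel matrix. With one slack variable, it also includes every positive definite linear system.

SMO [24] and LIBSVM [5] solve (1) by such updates, and much effort has gone into choosing the pair. The simplest greedy rule takes the largest difference of partial derivatives. Second-order [6] and maximum-gain [8] rules also use the curvature along each pair. A search over all pairs costs $O(n^2)$, so in practice these rules examine only $O(n)$ of them. Convergence rates for various rules appear in [3, 12, 19, 29].

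Our starting point is [1] and its extended version [25]. Following the unconstrained analysis of [23], they identify the simplest greedy rule with steepest descent in the 1-norm. This gives $O((L/\mu_1)\log(1/\epsilon))$ iterations, where $L$ is the 2-coordinate Lipschitz constant and $\mu_1$ is the 1-norm Polyak–Łojasiewicz constant. With bounds, the linear rates of [25] require either updating more than two coordinates or an $O(n^2)$ search. That paper also leaves open how to evaluate its curvature-aware rules in less than $O(n^2)$ time.

For random selection, the best sampling probabilities solve a semidefinite program [10] that is often harder than the original problem. Greedy selection has a rate at least as good [9]. The closest work on solving related programs quickly is [13], which solves linear systems in Laplacian pseudoinverses in $\tilde O(n^2)$ time. Its framework needs a two-sided spectral approximation, has a general running time quadratic in the approximation factor, and does not treat bounds.

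None of these results says how fast the *best* selection rule is on a given matrix, or whether that speed can be reached cheaply. In this work we answer both questions. Let $T$ be the worst-case number of descent steps needed to divide the error by four when the pairs are chosen with full knowledge of the solution.

- For every $A$, the number $T$ is within a constant factor of a condition number $\kappa$ in the earthmover norm induced by $A$.
- Problem (1) can be solved with $\tilde O(\sqrt{nT}\log(1/\epsilon))$ columns of $A$ and $\tilde O(n)$ operations per column. Since $T=\Omega(n)$, this matches every descent rule up to logarithms, and it beats all of them when $T\gg n$.
- Without bounds, $\tilde O(\sqrt{nT}\log(1/\epsilon))$ partial derivatives suffice. Within this budget we also find a fixed distribution on $\tilde O(n)$ pairs for which plain random selection matches the best rule up to logarithms.

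We use several known ideas. Greedy selection over a dictionary was analyzed through its atomic norm in [20]. Linear multiscale routing comes from work on transshipment [26, 27], and gradually removing a regularizer comes from [13, 16]. We also use accelerated coordinate descent [2, 15, 22] and accelerated proximal point iterations [7, 11, 18]. Our contribution is the characterization of $T$, the fast construction of a nearly optimal Laplacian over all pairs, and the use of that Laplacian to accelerate SMO with bounds.

## 2. Notations and Definitions

Let $n\ge2$ and $V=\{d:1^Td=0\}$. Inequalities between $n\times n$ matrices refer to their quadratic forms on $V$. Write $\|d\|_A^2=d^TAd$ and $M=(\Pi A\Pi)^+$, where $\Pi$ is the orthogonal projection onto $V$. The solution of (1) is $x^*$, and $f^*=f(x^*)$.

The *pair distance* is $\omega_{ij}=\|e_i-e_j\|_A$. For an SVM it is the distance between two examples in feature space. Let $v_{ij}=(e_i-e_j)/\omega_{ij}$. The *earthmover norm* on $V$ and its dual are

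$$\|d\|_W=\min\Big\{\sum|t_{ij}|:d=\sum t_{ij}v_{ij}\Big\},\qquad \operatorname{Lip}(g)=\max_{i\ne j}\frac{|g_i-g_j|}{\omega_{ij}}.$$

The *earthmover condition number* is

$$\kappa=\kappa(A)=\max_{0\ne d\in V}\frac{\|d\|_W^2}{\|d\|_A^2}=\max_{\operatorname{Lip}(g)\le1}g^TMg,\tag{2}$$

where the last equality is duality of norms. For comparison, let $L=\max\omega_{ij}^2/2$ and $\mu_p=\min_{0\ne d\in V}\|d\|_A^2/\|d\|_p^2$.

A *descent step* is a feasible update $x+tv_{ij}$ with $0\le t\le-\langle\nabla f(x),v_{ij}\rangle$. This includes exact line search, clipped steps, and the fixed step of [1]. The *gain* of a pair is the decrease obtained by exact feasible line search along it. Formally, $T$ is the least $k$ such that, for every $b$ and every feasible $x^0$, some sequence of at most $k$ descent steps reduces $f-f^*$ to a quarter of its initial value or less.

We count accesses to $A$ in two ways.

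- A *column* is a vector $Ae_i$. An SMO iteration uses two columns and $O(n)$ operations.
- A *row operation* changes one entry of a stored vector $z$ or returns one entry of $Az$. It costs $O(s)$ if $A$ has $s$-sparse rows, or if $A=G^TG$ and $G$ has $s$-sparse columns. It can always be done with one column and $O(n)$ operations. Our counts of row operations include all other arithmetic.

We work in exact arithmetic and assume known bounds $0\prec\lambda_-I\preceq A\preceq\lambda_+I$. With $\chi=\lambda_+/\lambda_-$, the notation $\tilde O$ hides a fixed polynomial in $\log(n\chi)$. "With high probability" means with probability $1-O(1/n)$. The algorithms do not need to know $\kappa$.

Our method builds two objects.

- A *sketch* of $A$ is a list $\psi_1,\dots,\psi_n\in\mathbb R^m$ with $\omega_{ij}\le\|\psi_i-\psi_j\|_\infty\le\rho\,\omega_{ij}$, where $m,\rho=\tilde O(1)$. We put $\beta=4(m+1)\rho$.
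- A *certificate* for $A$ is a list of pairs $e=(i,j)$ with lengths $\hat\omega_e\ge\omega_{ij}$ and weights $w_e\ge1$ such that
$$\mathcal L=CDC^T\succeq M.$$
Here $C$ has columns $C_e=(e_i-e_j)/\hat\omega_e$ and $D=\operatorname{diag}(w)$. Its *size* is the number of pairs and its *cost* is $K=\sum_ew_e$. The matrix $\mathcal L$ is a graph Laplacian with $\mathcal L^+\preceq A$ and $\operatorname{tr}(A\mathcal L)\le K$.

Appendix A.1 defines the grids associated with a sketch and states two published results that we use.

## 3. Algorithm and Theoretical Results

We first determine what descent steps can achieve.

**Proposition 1** *The following hold for problem (1).*

*(a) $n/4\le\kappa\le L/(2\mu_1)$.*

*(b) At every feasible $x$, some pair has gain at least $(f(x)-f^*)/(\kappa+n)$.*

*(c) If some feasible point lies strictly inside the bounds, then $\kappa/3\le T\le\lceil7\kappa\rceil$. If steps are also limited to the step size $1/L$ of [1], at least $L/(6\mu_1)$ of them are needed.*

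**Proof** For (b), we split $x^*-x$ into feasible pair moves using an optimal transport plan. For (c), we bound the earthmover distance that $k$ descent steps can travel. The full proof is in Appendix A.2. ■

A sketch lets us find a nearly best pair without examining all pairs.

**Proposition 2** *Given a sketch of $A$, a feasible $x$ and $\nabla f(x)$, one can find in $\tilde O(n)$ operations a pair whose gain is at least $\beta^{-2}$ times the largest gain.*

**Proof** See Appendix A.3. ■

We call exact feasible line search along this pair a *sketched greedy step*. Our method takes such steps on a sequence of regularized objectives. They need not be descent steps for $f$, which is how the method avoids the lower bound in Proposition 1. Its set-up routine, Algorithm 2, is given in Section 3.1.2.

---

**Algorithm 1** Accelerated earthmover SMO

1. Run Algorithm 2 on $A$ to get a certificate with Laplacian $\mathcal L$ and cost $K$. Set $\tau=\max\{1,K/n\}$, $\bar k=\lceil7\sqrt\tau\rceil$ and $\eta=1/(256\tau\bar k^2)$.
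2. Compute an operator $P$ with $\frac13\mathcal L^+\preceq P\preceq\mathcal L^+$ (Appendix A.1). Run Algorithm 2 on $B=A+\tau P$ to get a sketch of $B$.
3. Set $x=x^0$. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times: set $z=x$, and for $k=0,\dots,\bar k-1$:
   - Set $\theta_k=2/(k+2)$ and $y=(1-\theta_k)x+\theta_kz$.
   - Update $x$ by $\lceil7\beta^2n\ln(1/\eta)\rceil$ sketched greedy steps on $h=f+\frac\tau2\|\cdot-y\|_P^2$, under the constraints of (1).
   - Set $z\leftarrow z+(x-y)/\theta_k$.

---

### 3.1. Convergence Analysis

Algorithm 1 needs a regularizer that lies below $A$ and makes its subproblems easy for pair updates. A certificate of cost $\tilde O(\kappa)$ provides one. Finding it is the main difficulty. There are $\Theta(n^2)$ candidate pairs, the constraint involves the unknown inverse $M$, and the budget of row operations may be too small even to read all the pair distances.

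We first show that cheap certificates exist and give fast linear solvers. We then show that a fast solver gives a cheap certificate. Applying the two facts alternately, while a regularizer decreases, removes the circularity.

#### 3.1.1. LAPLACIANS THAT DOMINATE THE INVERSE HESSIAN

Define

$$K^*(A)=\min\{\operatorname{tr}(A\mathcal L):\ \mathcal L\text{ is a graph Laplacian},\ \mathcal L\succeq M\}.\tag{3}$$

**Lemma 3** *We have $\kappa\le K^*(A)\le8\kappa\ln n$. Moreover, $K^*(A+tI)\le K^*(A)+n$ for every $t>0$.*

**Proof** The first claim uses Gaussian rounding of the dual of (3), as in [21]. The second needs an argument, because adding $tI$ increases all pair distances. It holds because $\mathcal L(I+t\mathcal L)^{-1}$ is again a Laplacian. See Appendix A.4. ■

**Lemma 4** *Suppose (1) has no bounds and we have a certificate of size $N$ and cost $K$. Then $O(\sqrt{NK}\log(1/\epsilon))$ accelerated steps, each using $\tilde O(1)$ row operations, multiply the expected error by at most $\epsilon$, for any $\epsilon\le1/2$.*

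**Proof** See Appendix A.5. ■

Apply the lemma to $\frac12\|v\|_A^2-g^Tv$ on $V$, starting at zero, and use Markov's inequality. For any constant $a$, we get $\hat v\in V$ in $\tilde O(\sqrt{NK})$ row operations such that

$$\|\hat v-Mg\|_A\le(nχ)^{-a}\|Mg\|_A\tag{4}$$

with probability at least $1-(n\chi)^{-a}$. We call this a *solve*, and take $a$ to be a sufficiently large absolute constant.

#### 3.1.2. FROM ALL PAIRS TO A SPARSE GRAPH

The next lemma routes every pair direction through one sparse graph by a single linear map. This reduces (3) to finding a diagonal upper bound on one matrix.

**Lemma 5** *Given a sketch, one can compute in $\tilde O(n)$ operations a list of $\tilde O(n)$ pairs with valid lengths, its matrix $C$, and a matrix $R$ with $\tilde O(n)$ nonzeros, such that*

$$CRd=d\ \ (d\in V),\qquad\|Rv_{ij}\|_1\le\alpha=\tilde O(1)\ \ (i\ne j).\tag{5}$$

*Let $Z=RMR^T$. Every diagonal $D\succeq Z$ satisfies $CDC^T\succeq M$, and some diagonal $D^*\succeq Z$ has trace at most $\alpha^2K^*(A)$.*

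**Proof** Appendix A.6 constructs $C$ and $R$. The range of $M$ is $V$, so (5) gives $CZC^T=M$. This proves the first claim about $Z$.

For the second, write an optimal Laplacian as $\sum w^*_{ij}v_{ij}v_{ij}^T$, so that $\sum w^*_{ij}=K^*(A)$. Cauchy–Schwarz gives $zz^T\preceq\|z\|_1\operatorname{diag}|z|$ for every vector $z$. Hence $D^*=\alpha\sum w_{ij}^*\operatorname{diag}|Rv_{ij}|$ has the required properties. ■

**Lemma 6** *Given a sketch and a certificate of size $\tilde O(n)$ and cost $K$, one can compute a certificate of size $\tilde O(n)$ and cost $\tilde O(K^*(A))$ in $\tilde O(\sqrt{nK})$ row operations. The failure probability is at most $1/(n\chi)$. The bounds on the new size and cost do not depend on the given certificate.*

**Proof** The given certificate is used only to multiply by $Z$. We raise selected weights until $D\succeq Z$, using a trace potential to measure progress. See Appendix A.7. ■

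It remains to obtain sketches. Put $t_j=2^{-j}\lambda_+$ and $A_j=A+t_jI$ for $0\le j\le J=\lceil\log_2\chi\rceil$. We use the spectral bounds $\lambda_-$ and $2\lambda_+$ for all these matrices.

**Lemma 7** *Given certificates for $A_0,\dots,A_j$ of size $\tilde O(n)$ and cost at most $K$, one can compute a sketch of $A_j$ with $m=O(\log(n\chi))$ and $\rho=7\sqrt m$ in $\tilde O(\sqrt{nK})$ row operations. The failure probability is at most $1/(n\chi)$.*

**Proof** Solves with $A_0,\dots,A_j$ produce Gaussian vectors whose covariance is within a constant factor of $A_j$. See Appendix A.8. ■

If $A'\preceq A''\preceq2A'$, then doubling the weights of a certificate for $A''$ gives a certificate for $A'$. This links consecutive stages of the set-up.

---

**Algorithm 2** Learning a certificate and a sketch

1. Start with a star on the $n$ coordinates, with lengths $2\sqrt{\lambda_+}$ and weights $2$.
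2. For $j=0,\dots,J$:
   - Double the current weights to get a certificate for $A_j$.
   - Compute a sketch of $A_j$ by Lemma 7.
   - Replace the certificate for $A_j$ using Lemma 6, and store it.
3. Return the last sketch, and the last certificate with doubled weights.

---

**Proposition 8** *With high probability, Algorithm 2 uses $\tilde O(\sqrt{n\kappa})$ row operations and returns a sketch of $A$ and a certificate for $A$ of size $\tilde O(n)$ and cost $\tilde O(\kappa)$.*

**Proof** The Laplacian of an unweighted star is at least $I$ on $V$, so step 1 gives a certificate for $A_{-1}=2\lambda_+I$. We have $A_j\preceq A_{j-1}\preceq2A_j$ and $A\preceq A_J\preceq2A$. Thus every doubling is valid, and the last sketch is a sketch of $A$ with $\rho$ multiplied by $\sqrt2$.

Lemma 3 and Proposition 1(a) give $K^*(A_j)=O(\kappa\log n)$ for all $j$. The output bounds in Lemmas 6 and 7 do not depend on the input certificates, so losses do not accumulate across stages. Every certificate therefore has size $\tilde O(n)$ and cost $\tilde O(\kappa)$. Summing costs and failure probabilities over the $J+1$ stages completes the proof. ■

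#### 3.1.3. CONVERGENCE RATE OF ACCELERATED EARTHMOVER SMO

**Theorem 9** *Let $A$ be positive definite on $V$, let $x^0$ be feasible for (1), and let $0<\epsilon\le1/2$.*

*(a) With high probability, Algorithm 1 returns a feasible $x$ with $f(x)-f^*\le\epsilon(f(x^0)-f^*)$. Including its set-up, it uses*

$$\tilde O\big(\sqrt{n\kappa}\,\log(1/\epsilon)\big)\tag{6}$$

*columns of $A$, with $\tilde O(n)$ operations per column and $\tilde O(n)$ memory.*

*(b) Suppose there are no bounds, and condition on the success of Algorithm 2. Sampling its pairs with probabilities $w_e/K$ and using exact line search gives*

$$\mathbb Ef(x^k)-f^*\le(1-1/K)^k(f(x^0)-f^*),\qquad K=\tilde O(\kappa).$$

*The accelerated steps of Lemma 4 reach expected relative error $\epsilon$ within (6) row operations, including the set-up.*

**Proof** We begin with (b). Let $g=\nabla f(x)$. The expected gain is at least

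$$\frac1{2K}\sum_ew_e\langle g,C_e\rangle^2=\frac{g^T\mathcal Lg}{2K}\ge\frac{g^TMg}{2K}=\frac{f(x)-f^*}K.$$

The accelerated bound follows from Lemma 4 and Proposition 8. We prove (a) in three steps.

*Inner steps.* Since $B\succeq\tau\mathcal L^+/3$, the Laplacian $3\mathcal L/\tau$ dominates the inverse of $B$ on $V$. By Lemma 3,

$$\kappa(B)\le\frac3\tau\operatorname{tr}(A\mathcal L)+3\operatorname{tr}(P\mathcal L)\le6n.$$

By Propositions 1(b) and 2, each sketched greedy step multiplies $h-\min h$ by at most $1-1/(7\beta^2n)$. Each inner loop therefore multiplies it by at most $\eta$.

*Outer steps.* Consider one repetition of step 3, with outer iterates $x_k,y_k,z_k$. Put $\Delta_k=f(x_k)-f^*$, $\theta_{-1}=2$, and

$$E_k=\Delta_k/\theta_{k-1}^2+\tfrac\tau2\|z_k-x^*\|_P^2.$$

Since $P\preceq A$, we have $\frac12\|x_k-x^*\|_P^2\le\Delta_k$. In particular, $E_0\le2\tau\Delta_0$.

Fix $k$ and write $\theta=\theta_k$. Let $\hat x$ be the constrained minimizer of $h$, and let $\varepsilon_k=h(x_{k+1})-h(\hat x)$. The feasible point $\bar x=(1-\theta)x_k+\theta x^*$ satisfies

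$$\bar x-y_k=\theta(x^*-z_k),\qquad\bar x-x_{k+1}=\theta(x^*-z_{k+1}).$$

Strong convexity of $h$, convexity of $f$, and $(1-\theta)/\theta^2\le1/\theta_{k-1}^2$ give

$$\Delta_{k+1}+\tfrac\tau2\|\bar x-\hat x\|_P^2\le h(\bar x)-f^*+\varepsilon_k\le\theta^2E_k+\varepsilon_k.$$

Also $\frac\tau2\|x_{k+1}-\hat x\|_P^2\le\varepsilon_k$. The triangle inequality now yields

$$\sqrt{E_{k+1}}\le\sqrt{E_k}+2\sqrt{\varepsilon_k}/\theta.$$

Using $h(\hat x)\ge f^*$, $x_k-y_k=\theta(x_k-z_k)$ and $\Delta_k\le4\theta^2E_k$, we get

$$\varepsilon_k\le\eta\big(\Delta_k+\tau\theta^2\|z_k-x^*\|_P^2+\tau\theta^2\|x_k-x^*\|_P^2\big)\le14\eta\tau\theta^2E_k.$$

Thus $\sqrt{E_{k+1}}\le(1+1/(2\bar k))\sqrt{E_k}$, and $E_{\bar k}\le3E_0$. It follows that $\Delta_{\bar k}\le24\tau\Delta_0/(\bar k+1)^2\le\Delta_0/2$. Each repetition halves the error.

*Cost.* One repetition takes $\tilde O(n\sqrt\tau)=\tilde O(\sqrt{n\kappa})$ sketched greedy steps. Each needs two columns of $A$, one product with $P$, and $\tilde O(n)$ other operations. Initializing $\nabla h$ takes at most $n$ columns per inner loop.

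The two calls to Algorithm 2 take $\tilde O(\sqrt{n\kappa})$ and $\tilde O(n)$ row operations. For the second call we use $\kappa(B)\le6n$ and $A\preceq B\preceq(1+\tau)A$, where $\tau$ is polynomially bounded in $n\chi$. Each row operation takes at most one column and $\tilde O(n)$ operations. All stored objects have size $\tilde O(n)$. ■

By Proposition 1, we may replace $\kappa$ by $T$ in (6) whenever some feasible point is strictly inside the bounds. Since $\mu_1\ge\mu_2/n$, we also have

$$\sqrt{n\kappa}\le\min\big\{L/\mu_1,\ n\sqrt{L/\mu_2}\big\}.$$

Up to logarithms, (6) is therefore no worse than the greedy bound of [1, 25] or the usual $n\sqrt{L/\mu_2}$ bound for accelerated coordinate descent. The following cases show that it can be much better.

**Corollary 10** *For any linear term and any bounds, the following hold with high probability.*

*(a) Let $A$ be given explicitly. Suppose some unknown connected graph has a Laplacian $\mathcal L_0$ with $\mathcal L_0^+\preceq A$ and $\operatorname{tr}(A\mathcal L_0)\le\gamma n$. Then (1) is solved in $\tilde O(\sqrt\gamma\,n^2\log(1/\epsilon))$ operations. This applies in particular if $\mathcal L_0^+\preceq A\preceq\gamma\mathcal L_0^+$.*

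*(b) Let $A_{ij}=\exp(-\|a_i-a_j\|_2)$ for points in a fixed dimension whose mutual distances are at least $s\in(0,1]$. Then (1) is solved in $n^2\operatorname{polylog}(n/s)\log(1/\epsilon)$ operations.*

**Proof** In (a), Lemma 3 gives $\kappa\le\gamma n$. For (b), Appendix A.9 shows that $\kappa=O(n\log^2(2/s))$ and that we may take $\chi=O(n^2/s)$. ■

Part (a) extends the pseudoinverse solver of [13] to problems with bounds. It replaces the upper spectral bound by a trace bound and has square-root dependence on $\gamma$. Part (b) trains an SVM with the Laplace kernel in time nearly linear in the size of the kernel matrix, for every regularization parameter. In contrast, $L/\mu_1\ge2\max\omega_{ij}^2/\min\omega_{ij}^2$. This is at least $1/s$ if the data have diameter at least one and two points are at distance $s$.

## 4. Conclusion

We showed that the earthmover condition number determines the worst-case speed of the best 2-coordinate descent rule on each strictly convex quadratic. We then gave a method that needs about $\sqrt{n\kappa}$ steps where descent rules need about $\kappa$. The key was to replace the set of all pairs by a learned sparse Laplacian, which serves both as a sampling distribution and as a regularizer.

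The lower bound concerns a constant-factor reduction, with the worst linear term and starting point. We do not claim that (6) is optimal among all algorithms. Its logarithmic factors are large, and direct or interior-point methods are faster when $\kappa$ is very large. Singular Hessians remain open, as does replacing columns by row operations when bounds are present.

## Appendix A. Additional proofs

### A.1. Definitions

**Definition 11** *(Cells) Fix a sketch and let $r_h=2^h\sqrt{\lambda_-}$. Let $H$ be the least index with $r_H>2(m+1)\max\|\psi_i-\psi_j\|_\infty$. For $0\le h\le H$, the cells of level $h$ are the half-open cubes of the $m+1$ grids*

$$r_h\Big(\mathbb Z^m+\frac a{m+1}1\Big),\qquad a=0,\dots,m.$$

*A cell contains coordinate $i$ if it contains $\psi_i$.*

These diagonal shifts follow [4]. We have $H=\tilde O(1)$, and each coordinate lies in $(m+1)(H+1)$ cells. The occupied cells can therefore be listed in $\tilde O(n)$ operations.

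For a cell $Q$, let $\phi_Q(i)$ be the $\infty$-norm distance from $\psi_i$ to the complement of $Q$. Along each of the $m$ axes, at most one shift has a grid hyperplane closer than $r_h/(2(m+1))$ to $\psi_i$. Since there are $m+1$ shifts, some cell of level $h$ satisfies

$$\phi_Q(i)\ge r_h/(2(m+1)).\tag{7}$$

Let $\pi_h(i)$ be the probability vector on cells of level $h$ proportional to $\phi_Q(i)$. We use three facts.

**(G1)** If $i$ and $j$ share a cell of level $h$, then $\omega_{ij}\le r_h$. Distinct coordinates have $\omega_{ij}\ge\sqrt{2\lambda_-}$, so a cell of level $0$ contains at most one coordinate.

**(G2)** Every pair shares a cell of side at most $\beta\omega_{ij}$. To see this, take the least $h$ with $r_h>2(m+1)\|\psi_i-\psi_j\|_\infty$ and apply (7).

**(G3)** We have $\|\pi_h(i)-\pi_h(j)\|_1\le8(m+1)^2\rho\,\omega_{ij}/r_h$. Indeed, the unnormalized vectors differ in at most $2(m+1)$ entries, each by at most $\rho\omega_{ij}$. For nonzero vectors, $\big\|\phi/\|\phi\|_1-\phi'/\|\phi'\|_1\big\|_1\le2\|\phi-\phi'\|_1/\|\phi\|_1$. Now apply (7).

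We also use two published results.

*Lieb–Thirring inequality* [17]. If $S$ and $\Gamma$ are positive semidefinite and $q\ge1$, then $\operatorname{tr}(\Gamma S\Gamma)^q\le\operatorname{tr}(\Gamma^qS^q\Gamma^q)$.

*Approximate Cholesky factorization* [14]. Let $\mathcal L$ be the Laplacian of a connected weighted graph with $N$ edges. With high probability, $N\operatorname{polylog}n$ operations produce a permuted Cholesky factorization, with $N\operatorname{polylog}n$ nonzeros, of a matrix $\tilde{\mathcal L}$ satisfying $\frac12\mathcal L\preceq\tilde{\mathcal L}\preceq\frac32\mathcal L$ on $\mathbb R^n$.

In Algorithm 1 we take $P=\frac12\tilde{\mathcal L}^+$. It is applied in $\tilde O(n)$ operations by triangular solves and projection onto $V$.

### A.2. Proof to Proposition 1

Because $\omega$ is a metric, a cheapest representation of $d\in V$ can send mass directly from the negative entries of $d$ to the positive ones. This is a transportation problem, and a basic optimal solution uses fewer than $n$ pairs. Thus

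$$d=\sum_rt_rv_r,\qquad t_r>0,\qquad\sum_rt_r=\|d\|_W,\tag{8}$$

where there are fewer than $n$ terms and each $v_r$ is some $v_{ij}$ with $d_i>0>d_j$.

**Part (a).** The plan moves mass $\|d\|_1/2$ over distances at most $\sqrt{2L}$. Hence $\|d\|_W^2\le L\|d\|_1^2/2$, which gives the upper bound.

For the lower bound, let $\omega_i=\min_{j\ne i}\omega_{ij}$ and choose $g_i=\pm\omega_i/2$ with independent uniform signs. Then $\operatorname{Lip}(g)\le1$. Also $M_{ii}=\max_{0\ne d\in V}d_i^2/\|d\|_A^2\ge\omega_i^{-2}$. By (2), $\kappa\ge\mathbb E\,g^TMg\ge n/4$.

**Part (b).** Apply (8) to $d=x^*-x$. Let $G$ be the largest gain and let $a_r=-\langle\nabla f(x),v_r\rangle$. For $0\le t\le t_r$, the point $x+tv_r$ lies coordinatewise between $x$ and $x^*$, so it is feasible. Hence $ta_r-t^2/2\le G$.

If $G>0$, taking $t=\min\{t_r,\sqrt{2G}\}$ gives $t_ra_r\le G+t_r\sqrt{2G}$. If $G=0$, the same inequality follows by letting $t\to0$. Summing over $r$,

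$$-\langle\nabla f(x),d\rangle\le nG+\sqrt{2G\kappa}\,\|d\|_A\le(n+\kappa)G+\tfrac12\|d\|_A^2.$$

The claim follows because $f(x)-f^*=-\langle\nabla f(x),d\rangle-\frac12\|d\|_A^2$.

**Part (c).** By (a) and (b), maximum-gain steps contract the error by $1-1/(5\kappa)$. Since $\exp(-7/5)<1/4$, we get $T\le\lceil7\kappa\rceil$.

For the lower bound, choose a feasible $x^*$ strictly inside the bounds and set $b=Ax^*$. Let $x^0=x^*+d$, where $d$ attains (2) and is small enough for $x^0$ to be feasible. A descent step $tv_{ij}$ decreases $f$ by at least $t^2/2\ge\|tv_{ij}\|_W^2/2$.

Suppose that after $k$ steps $\|x^k-x^*\|_A=r\|d\|_A$ with $r\le1/2$. The triangle inequality and Cauchy–Schwarz give

$$\sqrt\kappa\,(1-r)\|d\|_A\le\|x^0-x^k\|_W\le\sqrt{k(1-r^2)}\,\|d\|_A.$$

Thus $k\ge\kappa(1-r)/(1+r)\ge\kappa/3$.

With step size at most $1/L$, a step $\delta(e_i-e_j)$ has $0\le\delta\le(\nabla_jf-\nabla_if)/(2L)$ and decreases $f$ by at least $L\delta^2$. The same argument in the norm $\sqrt{L/2}\,\|\cdot\|_1$ gives $k\ge L/(6\mu_1)$. ■

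### A.3. Proof to Proposition 2

Write $g=\nabla f(x)$. For $i,j$ in a cell of side $r$, define the surrogate gain

$$\max\big\{\delta(g_j-g_i)-r^2\delta^2/2:\ 0\le\delta\le\min(u_i-x_i,\ x_j-l_j)\big\}.$$

The true gain is the same expression with $\omega_{ij}$ in place of $r$. By (G1), it is at least the surrogate. By (G2), the best pair shares a cell with $r\le\beta\omega_{ij}$. Dividing its optimal step by $\beta^2$ shows that its surrogate there is at least $\beta^{-2}$ times its true gain. It therefore suffices to maximize the surrogate in each cell.

Within a cell, sort the capacities $u_i-x_i$ and $x_i-l_i$ together in decreasing order. For each value $\bar\delta$ in this list, form a candidate pair from the smallest $g_i$ with $u_i-x_i\ge\bar\delta$ and the largest $g_j$ with $x_j-l_j\ge\bar\delta$, when both exist. One sweep finds all candidates. A similar sweep is used for a linear gain in [12].

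Given any pair in the cell, take $\bar\delta$ to be the smaller of its two capacities. The corresponding candidate has at least as large a gradient difference and at least as large a feasible interval. So some candidate maximizes the surrogate. The cell sizes sum to $\tilde O(n)$, which proves the time bound. ■

### A.4. Proof to Lemma 3

Every Laplacian has the form $\mathcal L=\sum_{i<j}w_{ij}v_{ij}v_{ij}^T$ with $w\ge0$, and then $\operatorname{tr}(A\mathcal L)=\sum w_{ij}$. If $\mathcal L\succeq M$, then $g^TMg\le\operatorname{Lip}(g)^2\sum w_{ij}$. Hence $\kappa\le K^*(A)$.

Program (3) is strictly feasible on $V$, so semidefinite duality gives

$$K^*(A)=\max\{\operatorname{tr}(MX):X\succeq0,\ v_{ij}^TXv_{ij}\le1\text{ for all }i<j\}.$$

Draw a centered Gaussian $g\in V$ with an optimal covariance $X$. Each $\langle g,v_{ij}\rangle$ has variance at most one, so $\mathbb E\exp(\langle g,v_{ij}\rangle^2/4)\le\sqrt2$. Jensen's inequality gives $\mathbb E\operatorname{Lip}(g)^2\le4\ln\big(\sqrt2\binom n2\big)\le8\ln n$. Therefore $K^*(A)=\mathbb E\,g^TMg\le8\kappa\ln n$.

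Finally, let $\mathcal L$ attain (3), and put

$$\mathcal L_t=\mathcal L(I+t\mathcal L)^{-1}=\big(I-(I+t\mathcal L)^{-1}\big)/t.$$

The matrix $I+t\mathcal L$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. Thus $\mathcal L_t$ is symmetric, has nonpositive off-diagonal entries, and annihilates $1$. It is a Laplacian.

On $V$, its inverse is $\mathcal L^++tI\preceq A+tI$, so it is feasible in (3) for $A+tI$. Since $\mathcal L_t\preceq\mathcal L$ and $t\mathcal L_t\preceq I$, its objective value is at most $K^*(A)+n$. ■

### A.5. Proof to Lemma 4

We apply the method of [2, 22] to the pairs of the certificate. Let $\Lambda=\sum_e\sqrt{w_e}\le\sqrt{NK}$ and $p_e=\sqrt{w_e}/\Lambda$. Start with $z=x$. At step $k$, put $\theta=2/(k+2)$, sample $e\sim p$, and set

$$y=(1-\theta)x+\theta z,\qquad a=\langle\nabla f(y),C_e\rangle,$$

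$$x^+=y-aC_e,\qquad z^+=z-(p_e/\theta)aC_e.$$

Since $\|C_e\|_A\le1$, we have $f(x^+)\le f(y)-a^2/2$. Since $w_eC_eC_e^T\preceq\mathcal L$, we have $\|C_e\|_{\mathcal L^+}^2\le1/w_e$. Also $\mathbb E(z^+-z)=-\mathcal L\nabla f(y)/(\theta\Lambda^2)$. With $\Psi(z)=\frac{\Lambda^2}2\|z-x^*\|_{\mathcal L^+}^2$, the last two facts give

$$\theta^2\,\mathbb E\Psi(z^+)\le\theta^2\Psi(z)+\theta\langle\nabla f(y),x^*-z\rangle+\tfrac12\mathbb Ea^2.$$

Add the bound on $f(x^+)$. Then use $\theta(x^*-z)=(1-\theta)x+\theta x^*-y$ and convexity to obtain

$$\mathbb E\big[f(x^+)-f^*+\theta^2\Psi(z^+)\big]\le(1-\theta)(f(x)-f^*)+\theta^2\Psi(z).$$

Divide by $\theta^2$ and telescope. Since $\mathcal L^+\preceq A$,

$$\mathbb Ef(x^k)-f^*\le\frac{4\Psi(x^0)}{(k+1)^2}\le\frac{4\Lambda^2}{(k+1)^2}(f(x^0)-f^*).$$

Restarting every $\lceil3\Lambda\rceil$ steps halves the expected error each time.

As in [15], store $z$ explicitly and $x-z$ as a scalar times a vector. A step then changes the scalar and two entries of each vector, and $a$ requires four row operations. A restart takes $O(n)$ row operations. This is within the budget, because the graph is connected and so $\Lambda\ge N\ge n-1$. ■

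### A.6. Proof to Lemma 5

The construction follows the multiscale routing of [26, 27]. Choose a representative coordinate $o(Q)$ in each occupied cell. Add a level $H+1$ with a single cell that contains every coordinate and has representative $1$. Let $\pi_{H+1}(i)$ be the point mass on that cell.

For $0\le h\le H$, list one pair $(o(Q),o(Q'))$ for every cell $Q$ of level $h$ and cell $Q'$ of level $h+1$ that share a coordinate. Give it length $3r_h$. This length is valid by (G1) and the triangle inequality when $h<H$, and by the choice of $H$ when $h=H$. Define

$$R_{(Q,Q'),\,i}=3r_h\,\pi_h(i)_Q\,\pi_{h+1}(i)_{Q'}.$$

There are at most $n(H+1)(m+1)^2$ listed pairs, and at most that many nonzeros in $R$.

Let $\bar e_h(i)=\sum_Q\pi_h(i)_Qe_{o(Q)}$. By (G1), $\bar e_0(i)=e_i$. Hence

$$CRe_i=\sum_{h=0}^H\big(\bar e_h(i)-\bar e_{h+1}(i)\big)=e_i-e_1,$$

so $CRd=d$ on $V$.

The 1-norm distance between two product distributions is at most the sum of the distances between their factors. By (G3),

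$$\|R(e_i-e_j)\|_1\le\sum_{h=0}^H3r_h\cdot8(m+1)^2\rho\,\omega_{ij}\Big(\frac1{r_h}+\frac1{2r_h}\Big)=\alpha\,\omega_{ij},$$

where $\alpha=36(H+1)(m+1)^2\rho$. Finally, delete the listed pairs whose two representatives coincide. Their columns in $C$ are zero, so (5) still holds. ■

### A.7. Proof to Lemma 6

Take $Z$ and $D^*$ from Lemma 5. Let $N$ be their dimension and let $U=\alpha^2K^*(A)$. In this subsection, matrix inequalities are on $\mathbb R^N$. Finding a diagonal $D\succeq Z$ of small trace is a Pietsch factorization problem, studied algorithmically in [28]. We need an algorithm that uses only $\tilde O(1)$ products with $Z$.

Let $q$ be the least even integer with $2^q\ge4N$. For weights $w$, define

$$S=D^{-1/2}ZD^{-1/2},\qquad\sigma_e=(S^q)_{ee},\qquad\Phi=\operatorname{tr}S^q,\qquad\nu=\|S\|_2.$$

Start from $w=1$ and repeat the following round.

1. Compute $\hat\sigma\ge0$ with $\|\hat\sigma-\sigma\|_1\le\Phi/100$. Stop if $\sum_e\hat\sigma_e\le1/2$.
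2. Minimize $\sum_ea_ew_e$ over $a\in[0,1]^N$ subject to $\sum_ea_e\hat\sigma_e\ge\frac1{10}\sum_e\hat\sigma_e$. This fractional knapsack problem is solved by sorting.
3. Replace $w_e$ by $w_e(1+a_e)^{1/q}$.

On stopping we have $\Phi<1$, so $D\succeq Z$ and Lemma 5 gives a certificate.

**Each round is cheap.** If the round does not stop, then $\Phi>1/4$, so $\nu\ge(\Phi/N)^{1/q}\ge1/2$. Let $F=\{e:D^*_{ee}>\nu w_e/8\}$. Then $\sum_{e\in F}w_e\le16U$.

Put $Y=S^q/\Phi$. The power mean inequality gives $\operatorname{tr}(SY)\ge(\Phi/N)^{1/q}\ge\nu/2$. Let $I_F$ be the coordinate projection onto $F$. Since $S\preceq D^{-1}D^*$, we have $I_{F^c}SI_{F^c}\preceq(\nu/8)I$. The triangle inequality in the Frobenius norm gives

$$\sqrt{\nu/2}\le\|S^{1/2}I_FY^{1/2}\|_{\rm Fr}+\|S^{1/2}I_{F^c}Y^{1/2}\|_{\rm Fr}\le\sqrt{\nu\operatorname{tr}(I_FY)}+\sqrt{\nu/8}.$$

Therefore $\sum_{e\in F}\sigma_e\ge\Phi/8$. Since $1/8-1/100\ge1.01/10$, the indicator of $F$ is feasible in step 2. The inequality $(1+a)^{1/q}\le1+a/q$ shows that the round adds at most $16U/q$ to the cost.

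**There are few rounds.** Step 2 ensures $\sum_ea_e\sigma_e\ge0.08\Phi$. The new matrix is $\Gamma S\Gamma$ with $\Gamma=\operatorname{diag}(1+a)^{-1/(2q)}$. By the Lieb–Thirring inequality, its potential is at most

$$\sum_e\frac{\sigma_e}{1+a_e}\le\Phi-\frac12\sum_ea_e\sigma_e\le0.96\,\Phi.$$

Initially $\Phi\le(\operatorname{tr}Z)^q\le U^q$. Hence there are $O(q\log U)=\tilde O(1)$ rounds. The final cost is $N+O(U\log U)$. This is $\tilde O(K^*(A))$ because $K^*(A)\ge n/4$.

**Computing $\hat\sigma$.** Average the entrywise squares of $S^{q/2}\zeta$ over $O(\log(n\chi))$ independent standard Gaussian vectors $\zeta$. With exact products, chi-squared concentration puts every entry within a factor $1\pm1/200$ of $\sigma_e$, except with probability an arbitrarily large inverse power of $n\chi$.

To multiply a vector $z$ by $S$, perform a solve with $g=R^TD^{-1/2}z$ and return $D^{-1/2}R\hat v$. We have

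$$\|Mg\|_A\le\sqrt\nu\|z\|_2,\qquad\|D^{-1/2}Rv\|_2\le\sqrt\nu\|v\|_A\quad(v\in V).$$

By (4), the error is at most $\varepsilon\nu\|z\|_2$, where $\varepsilon$ is the relative accuracy of the solve. If $q\varepsilon\le1$, the error after $q/2$ products is at most

$$\big((1+\varepsilon)^{q/2}-1\big)\nu^{q/2}\|\zeta\|_2\le q\varepsilon\sqrt\Phi\,\|\zeta\|_2.$$

Outside another event of inverse polynomial probability, all samples have $\|\zeta\|_2^2=\tilde O(n)$. A large enough exponent in (4) then makes this error at most $\sqrt\Phi/1000$. By Cauchy–Schwarz, the averaged squares change by at most $\Phi/200$ in the 1-norm.

In total we use $\tilde O(1)$ solves and $\tilde O(n)$ other operations. A union bound gives the stated failure probability. ■

### A.8. Proof to Lemma 7

Let $M_k$ be the inverse of $A_k$ on $V$. For independent standard Gaussians $\zeta,\zeta_0,\dots,\zeta_j$ on $V$, put

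$$\xi=\sqrt{t_j}\,\zeta+\sum_{k=0}^j\sqrt{t_k}\,(\zeta_k-t_kM_k\zeta_k).$$

On an eigenvector of $\Pi A\Pi$ in $V$ with eigenvalue $\lambda$, the covariance of $\xi$ has eigenvalue

$$t_j+\sum_{k=0}^j\frac{t_k\lambda^2}{(\lambda+t_k)^2}.$$

The sum is at most $\sum_k\min\{t_k,\lambda^2/t_k\}\le4\lambda$. If $\lambda\ge t_j$, some $t_k$ with $k\le j$ lies in $[\lambda/2,\lambda]$, and its term is at least $2\lambda/9$. If $\lambda<t_j$, then $t_j\ge(\lambda+t_j)/2$. Thus

$$\tfrac29A_j\preceq\operatorname{Cov}(\xi)\preceq4A_j.$$

Draw $m$ independent copies of $\xi$, and consider a pair $i,i'$ at distance $\omega$ for $A_j$. Except with probability $0.69^m+2m\exp(-m/2)$, the largest of the $m$ values $|\xi_i-\xi_{i'}|$ is between $1$ and $\sqrt m$ standard deviations. It then lies in $[0.47\omega,\ 2\sqrt m\,\omega]$. Taking $m=O(\log(n\chi))$ allows a union bound over all pairs.

Replace each $M_k\zeta_k$ by a solve of relative accuracy $\varepsilon$. Since $A_k\succeq t_kI$, this changes $t_kM_k\zeta_k$ by at most $\varepsilon\|\zeta_k\|_2$. Except with inverse polynomial probability, all the Gaussians have squared norm $\tilde O(n)$. A large enough exponent in (4) then changes each copy of $\xi$ by at most $\sqrt{\lambda_-}/20$ in the 2-norm. Each difference changes by at most $\omega/20$.

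Let $\psi_i$ be three times the vector of $i$th entries of the $m$ computed copies. Then $\omega\le\|\psi_i-\psi_{i'}\|_\infty\le7\sqrt m\,\omega$. We used $m(j+1)=\tilde O(1)$ solves. ■

### A.9. Proof to Corollary 10(b)

We use a standard Sobolev extension argument. Constants may depend on the dimension $p$ of the data. The Fourier transform of the kernel is proportional to $(1+\|\xi\|^2)^{-(p+1)/2}$. By Cauchy–Schwarz, every smooth compactly supported $F$ satisfies

$$\Big|\sum_id_iF(a_i)\Big|\le O(1)\,\|F\|_{H^{(p+1)/2}}\|d\|_A.\tag{9}$$

For $r\le1$, call a smooth $F$ an *$r$-atom* if it is supported within distance $2r$ of the data and its derivatives of each order $0\le k\le p+1$ are $O(r^{1/2-k})$. Its support has volume $O(nr^p)$. Hence $\|F\|_{L^2}^2=O(nr^{p+1})$ and $\|F\|_{H^{p+1}}^2=O(nr^{-p-1})$, so

$$\|F\|_{H^{(p+1)/2}}^2\le\|F\|_{L^2}\|F\|_{H^{p+1}}=O(n).$$

Let $\operatorname{Lip}(g)\le1$, and subtract a constant so that $g_1=0$. We have $\omega_{ij}^2\le2\min\{1,\|a_i-a_j\|\}$. The values $g_i$ therefore extend to a function $G$ on $\mathbb R^p$ whose supremum and $\frac12$-Hölder constant are $O(1)$. Let $G_r$ be its mollification at scale $r$. Then $|G_r-G|=O(r^{1/2})$, and the derivatives of $G_r$ of order $k\ge1$ are $O(r^{1/2-k})$.

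Let $\varphi_r$ be the mollification, at scale $r$, of the indicator of the $r$-neighborhood of the data. It equals one at each data point. Let $r_*$ be the power of two in $(s/8,s/4]$. The following functions are atoms:

- $\varphi_1G_1$;
- $\varphi_r(G_r-G_{2r})$ for $r=1/2,1/4,\dots,r_*$;
- a sum of disjoint bumps of radius $r_*$ with values $g_i-G_{r_*}(a_i)$ at the points $a_i$.

There are $O(\log(2/s))$ of them, and their sum equals $g_i$ at $a_i$. By (9), $\langle g,d\rangle\le O(\sqrt n\log(2/s))\|d\|_A$ for all $d\in V$. Equation (2) gives $\kappa=O(n\log^2(2/s))$.

Finally, a sum of disjoint bumps of radius $r_*$ with values $\sqrt{r_*}\operatorname{sign}(d_i)$ is also an atom. By (9), $\|d\|_A^2=\Omega(s\|d\|_1^2/n)=\Omega(s\|d\|_2^2/n)$. Together with $A\preceq nI$, this allows $\chi=O(n^2/s)$. ■
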